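\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\arabic{section}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}_D}
\newcommand{\W}{\mathcal{W}_D}
\newcommand{\pD}{\mathbf{p}_D}
\newcommand{\pA}{\mathbf{p}_A}
\newcommand{\cs}{c^{\star}}
\newcommand{\Ss}{S^{\star}}

\begin{document}

\title{A Short Proof of a Corrected Min-Cut Theorem for the Single-Stage Information Flow Tracking Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moothedath et al.\ model the detection of an advanced persistent threat as a game on an information flow graph. Their main theorem states that, at a Nash equilibrium of the single-stage game, the defender tags and traps the nodes of a minimum cut with equal probability, and each attack path contains exactly one node of that cut. We prove a corrected form of this theorem for every equilibrium, using only indifference between best responses and one double count. There are two corrections. Cut capacities must include the cost of the security rules, and the claim about attack paths requires that a minimum cut cost no more than the defender gains by detecting an attack. A three-node example shows that both are needed. The proof applies whether the tag, trap and rules at a node are drawn independently, as in the original formulation, or jointly. With independent draws the common probability is zero in every equilibrium, and an equilibrium need not exist. With joint draws, under the cost condition above, every minimum cut is defended with positive probability in some equilibrium.
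\end{abstract}

\section{Introduction}

An Advanced Persistent Threat (APT) enters a system at a vulnerable point and moves quietly towards a valuable target. Its movements create information flows, which Dynamic Information Flow Tracking (DIFT) can mark and inspect \cite{NS}. Inspection is expensive, so the defender has to decide where it is worthwhile.

Moothedath, Sahabandu, Allen, Clark, Bushnell, Lee and Poovendran \cite{M18} formulate this decision as a nonzero-sum game. Their main theorem \cite[Theorem~6.2]{M18} describes the Nash equilibria for single-stage attacks in terms of a minimum cut. The aim of this paper is a simpler proof of that description.

The idea is as follows. At equilibrium no node is defended with certainty, since the adversary would never go there. The nodes are randomized independently, so \emph{every subset} of the defended nodes is played with positive probability. Every such subset, including the empty one, is therefore a best response. The theorem follows by comparing their payoffs.

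\noindent This paper makes three contributions.
\begin{itemize}
\item We prove that at every single-stage equilibrium the defender tags and traps a minimum cut with one common probability, possibly zero, and no other node. If this cut costs no more than the gain from detection, each attack path in use contains exactly one node of every minimum cut. Capacities include rule costs. The graph may have cycles and several minimum cuts.
\item We determine when equilibria exist. If the decisions within a node are drawn jointly, one always exists. If they are drawn independently, as in \cite{M18}, no equilibrium tags any node, and there is no equilibrium when a minimum cut costs less than the gain from detection.
\item We show that the statement printed in \cite{M18}, which has no cost condition and leaves rule costs out of the capacities, is false. This is why we prove it with these two corrections and not verbatim.
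\end{itemize}

\subsection*{Related Work}

The argument in \cite{M18} builds an auxiliary flow network and uses three lemmas on best responses. One assumes that the defender already uses a minimum cut, and two assume that all paths have the same detection probability. A perturbation argument then addresses the latter assumption. The same authors give a min-cut result for a related stochastic game with detection errors in \cite{M24}. We use none of these results.

Flows and cuts have a longer history in inspection games. Washburn and Wood \cite{WW} solve a zero-sum path inspection game by network flow methods. The closest results to ours are those of Dahan and Amin \cite[Theorem~1 and Proposition~5]{DA}, for a routing game with costly link disruptions. In their mixed regime, equilibrium payoffs are zero, the expected flow across a minimum cut is proportional to capacity, and an equilibrium strategy confined to one minimum cut disrupts its edges with equal probability. Their method is to construct one equilibrium by the max-flow min-cut theorem and compare the others with it. Dahan, Amin and Jaillet \cite{DAJ} and Matuschke \cite{Mat} treat more general games by linear programming duality and decomposition theorems for probability marginals. The usefulness of having the empty set in the interdictor's support already appears in their work; see \cite[Section~5.2]{Mat}. Lin et al.\ \cite{Lin} study the computation of equilibria in a detection game with resource constraints.

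These interdiction games allow correlation between locations. In the game of \cite{M18} the locations are independent, and our contribution is to use this independence to read the cut directly from an arbitrary equilibrium. The proof of our main theorem needs no reference equilibrium, no linear program and no max-flow min-cut theorem. Its ingredients are classical: Nash's observation that a mixed best response is supported on pure best responses \cite{Nash}, and the count which bounds a flow by a cut \cite{FF}. Maximum flows appear only in the separate existence result, whose construction follows \cite{WW,DA}.

\subsection*{Organization of the Paper}

Sections~\ref{sec:pre}--\ref{sec:concept} define the game and its equilibria. Section~\ref{sec:results} proves the theorem and then treats existence. Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusion} concludes.

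\section{Preliminaries}\label{sec:pre}

\subsection{Dynamic Information Flow Tracking}

The system has $N$ components, called nodes. At each node DIFT sets $2+N$ bits. The first says whether the node is tagged, the second whether it is a trap, and the others which of $N$ security rules are checked. As in \cite{M18}, the adversary is detected at a node exactly when all its bits equal $1$. We then call the node \emph{armed}.

\subsection{Information Flow Graph}

The nodes form a finite directed graph $\G=(V,E)$ with entry points $\lambda\subseteq V$ and destinations $\D\subseteq V$. An extra node $s_0$, which cannot be defended, has an edge to each entry point. An \emph{attack path} is a walk from $s_0$ that ends on its first arrival in $\D$; it may repeat nodes. We write $\Omega$ for the set of attack paths and assume $\Omega\neq\emptyset$.

\section{Problem Formulation: Game Model}\label{sec:model}

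We recall the game of \cite[Section~3]{M18} in the case of one stage.

\subsection{Strategies of the Players}

A defender strategy $\pD$ assigns to each node a distribution on $\{0,1\}^{2+N}$. Draws at different nodes, and at different visits to a node, are independent. Let $\pD^g(v)$ be the probability that bit $g$ is set at $v$, and let $d(v)$ be the probability that $v$ is armed. We treat two strategy sets together.
\begin{itemize}
\item In the \emph{independent-bit model}, the bits at each node are independent. This is the parametrization in \cite{M18}.
\item In the \emph{joint-bit model}, each node may use any distribution on its tuples of bits.
\end{itemize}

An adversary strategy $\pA$ is stationary. At $s_0$ and at each node outside $\D$, it gives probabilities of moving to each out-neighbor and of dropping out. The adversary does not see the bits, so we may generate its walk $\omega$ in advance, ignoring detection. This walk is an attack path, or ends by dropping out, or is infinite. It escapes detection with probability
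\[
p(\omega)=\prod_{v\text{ on }\omega}\bigl(1-d(v)\bigr),
\]
with one factor for each visit to a node of $V$.

\subsection{Payoffs to the Players}

Detection pays $\alpha^A<0$ to the adversary and $\alpha^D>0$ to the defender. An undetected arrival in $\D$ pays them $\beta^A>0$ and $\beta^D<0$. The defender also receives $\C(v)<0$ for a tag at $v$, $\W(v)<0$ for a trap at $v$, and $\gamma_r\le0$ for each selection of rule $r$. Thus $U_A=\mathbb{E}[u(\omega)]$, where
\begin{equation}\label{eq:UA}
u(\omega)=(1-p(\omega))\,\alpha^A+\mathbf{1}_{\Omega}(\omega)\,p(\omega)\,\beta^A,
\end{equation}
and
\begin{multline}\label{eq:UD}
U_D=\mathbb{E}\bigl[(1-p(\omega))\,\alpha^D+\mathbf{1}_{\Omega}(\omega)\,p(\omega)\,\beta^D\bigr]\\
+\sum_{v\in V}\Bigl(\pD^1(v)\C(v)+\pD^2(v)\W(v)\\
+\sum_{r=1}^N\pD^{2+r}(v)\gamma_r\Bigr).
\end{multline}
These are the payoffs that define the game in \cite[Eqs.~(1) and~(2)]{M18}.\footnote{Some displays in \cite[Section~6]{M18} charge for a node only when the chosen path visits it. That is a different payoff function, and we do not use it.} We write
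\[
c(v)=|\C(v)|+|\W(v)|+\sum_{r=1}^N|\gamma_r|>0
\]
for the cost of arming $v$, and $c(T)=\sum_{v\in T}c(v)$ for $T\subseteq V$. The defender's gain from detecting an attack is
\[
L=\alpha^D-\beta^D>0.
\]

\section{Game Model: Solution Concept}\label{sec:concept}

\begin{defn}
A strategy is a \emph{best response} if it maximizes its player's payoff, over that player's strategy set, against the given strategy of the opponent. A pair $(\pD,\pA)$ is a \emph{Nash equilibrium} if each is a best response to the other.
\end{defn}

We use one fact about best responses. If the payoff of a best response is an average of payoffs of available strategies, then each strategy with positive weight is a best response too. Indeed, none of the averaged payoffs can exceed the average.

\section{Results: Equilibria for Single-Stage Attacks}\label{sec:results}

\begin{defn}
A \emph{cut} is a set $T\subseteq V$ that meets every attack path. A \emph{min-cut} is a cut that minimizes $c(T)$, and $\cs$ denotes this minimum.
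\end{defn}

The flow network of \cite{M18} encodes the same cuts by splitting each node into an edge. Its capacities, taken in absolute value, are $|\C(v)|+|\W(v)|$. Its min-cuts coincide with ours if the rules are free, or if all nodes have the same cost, as in the experiments of \cite{M18}.

\begin{theorem}\label{thm:main}
Let $(\pD,\pA)$ be a Nash equilibrium of the single-stage game, in either model.
\begin{enumerate}
\item[(i)] There are a min-cut $\Ss$ and a number $q\in[0,1)$ such that $\pD^1(v)=\pD^2(v)=d(v)=q$ for all $v\in\Ss$, and no other node is ever tagged or made a trap. Moreover, $q>0$ if $\cs<L$, and $q=0$ if $\cs>L$.
\item[(ii)] If $\cs\le L$, and in particular if $q>0$, then each attack path of positive probability contains exactly one node of every min-cut.
\end{enumerate}
\end{theorem}

The proof uses one lemma for each player. Fix the equilibrium, and put
\[
S=\{v\in V:d(v)>0\},\qquad p^\star=\max_{\omega\in\Omega}p(\omega).
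\]
Erasing a cycle never lowers $p$, so a simple path attains this maximum.

\begin{lemma}\label{lem:A}
Almost surely, if $\omega$ meets $S$, then $\omega$ is an attack path, $p(\omega)=p^\star>0$, and $\omega$ repeats no node of $S$. Also, $d(v)<1$ for all $v$, and $S$ is either empty or a cut.
\end{lemma}

\begin{proof}
Walks outside $\Omega$ have $u\le0$, and on $\Omega$ the payoff $u$ is strictly increasing in $p$. So the maximum of $u$ is attained by a simple attack path or by dropping out at $s_0$, which pays $0$. Both are stationary strategies. Hence $\omega$ almost surely maximizes $u$.

If a maximizer $\omega$ meets $S$, then $p(\omega)<1$, and $u(\omega)\ge0$ forces $\omega\in\Omega$ and $p(\omega)>0$. Maximality gives $p(\omega)=p^\star$. No node of $S$ is repeated, since erasing the cycle between two visits would strictly increase $p$.

Each $v\in S$ lies on $\omega$ with positive probability, for otherwise the defender would gain by clearing all bits at $v$. Therefore $0<p^\star\le1-d(v)<1$. This shows that $d(v)<1$ and that no attack path avoids $S$.
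\end{proof}

For $T\subseteq V$, let $\pi(T)$ be the probability that $\omega$ is an attack path meeting $T$.

\begin{lemma}\label{lem:D}
We have $L\pi(T)\le c(T)$ for all $T\subseteq V$, with equality if $T\subseteq S$. Also, $\pD^1(v)=\pD^2(v)=d(v)$ for all $v$.
\end{lemma}

\begin{proof}
Let $k_T$ be the deterministic strategy that sets all bits on $T$ and none elsewhere. By \eqref{eq:UD},
\begin{multline}\label{eq:gain}
U_D(k_T,\pA)-U_D(k_\emptyset,\pA)=L\pi(T)-c(T)\\
+\alpha^D\Pr[\omega\notin\Omega,\ \omega\text{ meets }T].
\end{multline}
The last term is nonnegative, and it vanishes for $T\subseteq S$ by Lemma~\ref{lem:A}.

Since $\omega$ repeats no node of $S$, the equilibrium payoff is unchanged if all bits are drawn once, before play. Each configuration $k$ drawn with positive probability is therefore a best response. Let $T$ be its set of armed nodes. Then $k_T$ detects the same walks at no greater cost, and at smaller cost if $k$ has a tag or trap outside $T$. So $k$ has no such tag or trap, which proves the last assertion, and $k_T$ is a best response.

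The nodes are independent and $0<d(v)<1$ on $S$, so every $T\subseteq S$ arises in this way, including $T=\emptyset$. Hence the left side of \eqref{eq:gain} is at most $0$ for all $T$, and equals $0$ for $T\subseteq S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a=\Pr[\omega\in\Omega]$, and let $|\omega\cap T|$ count the distinct nodes of $T$ on $\omega$. For every cut $T$, Lemma~\ref{lem:D} gives
\begin{equation}\label{eq:count}
La\le L\sum_{\omega\in\Omega}\Pr(\omega)\,|\omega\cap T|=\sum_{v\in T}L\pi(\{v\})\le c(T).
\end{equation}
Thus $La\le\cs$.

If $S=\emptyset$, attack paths pay the adversary $\beta^A>0$ and other walks pay $0$. So $a=1$ and $L\le\cs$. If $S\ne\emptyset$, then $S$ is a cut and $La=L\pi(S)=c(S)$. So $S$ is a min-cut and $\cs=La\le L$.

In both cases, $\cs\le L$ implies $La=\cs$. Then \eqref{eq:count} is an equality for every min-cut $T$, which proves (ii).

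If $S=\emptyset$, take $q=0$ and any min-cut $\Ss$. Otherwise take $\Ss=S$ and $q=1-p^\star$. Each $v\in S$ lies on an attack path of positive probability, because $L\pi(\{v\})=c(v)>0$. By (ii), this path contains no other node of $S$, so Lemma~\ref{lem:A} gives $1-d(v)=p^\star$. The last assertion of Lemma~\ref{lem:D} and the two cases above now give (i).
\end{proof}

\subsection{Equilibrium Probabilities and Existence}

The proof also yields the equilibrium probabilities, without the matrix game used for that purpose in \cite{M18}. Put
\[
\theta=\frac{\beta^A}{\beta^A-\alpha^A}\in(0,1).
\]

\begin{cor}
If $\cs<L$, then every Nash equilibrium has $q=\theta$, $a=\cs/L$, and $\pi(\{v\})=c(v)/L$ for all $v\in\Ss$.
\end{cor}

\begin{proof}
The last two identities were obtained above. Since $0<a<1$, some attack path and some walk outside $\Omega$ both maximize $u$. The maximum is therefore $0$, and $q\alpha^A+(1-q)\beta^A=0$.
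\end{proof}

Theorem~\ref{thm:main} describes all equilibria. The next result says when there are any, and which min-cuts occur.

\begin{prop}\label{prop:exist}
The following hold for the single-stage game.
\begin{enumerate}
\item[(a)] If $\cs\ge L$, both models have an equilibrium with $q=0$.
\item[(b)] If $\cs\le L$, then for every min-cut $T$ the joint-bit model has an equilibrium with $\Ss=T$ and $q=\theta$.
\item[(c)] In the independent-bit model every equilibrium has $q=0$. Hence that model has no equilibrium if $\cs<L$.
\end{enumerate}
\end{prop}

\begin{proof}
Delete the edges leaving $\D$, which no attack path uses. The max-flow min-cut theorem with node capacities \cite{FF} states that there is a flow of value $\cs$ from $s_0$ to $\D$ in which at most $c(v)$ units enter each node $v$. Scale it to value $m=\min(\cs,L)$ and cancel flow around directed cycles. Call the resulting acyclic flow $f$, and let $f(v)\le c(v)$ be the amount entering $v$.

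At $s_0$, let the adversary move to $v$ with probability $f(s_0,v)/L$ and drop out with probability $1-m/L$. At $v\notin\D$ with $f(v)>0$, let it move to $w$ with probability $f(v,w)/f(v)$. Its choices elsewhere are immaterial. Every walk that enters $V$ is then a simple attack path, and $La=m$. Induction along a topological order of the flow gives $L\pi(\{v\})=f(v)$.

Arming $v$ with probability $d(v)$ costs at least $c(v)d(v)$. By the union bound, the gain of any defender strategy over $k_\emptyset$ is thus at most
\begin{equation}\label{eq:union}
\sum_{v\in V}d(v)\bigl(L\pi(\{v\})-c(v)\bigr)\le0.
\end{equation}
So $k_\emptyset$ is a best response. If $m=L$, the adversary earns its largest possible payoff $\beta^A$ against $k_\emptyset$. This proves (a).

In (b) we have $La=\cs=c(T)$ and $L\pi(\{v\})\le c(v)$. So \eqref{eq:count} holds with equality, and each attack path in use contains exactly one node of $T$. At each node of $T$, let the defender set all bits with probability $\theta$ and none otherwise. Let it set no bits elsewhere. Its gain over $k_\emptyset$ is $\theta(La-c(T))=0$, so this is a best response. Every attack path now has $p\le1-\theta$. Hence $u\le0$ on all walks, with equality on those in use, and the adversary is also playing a best response.

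For (c), take $v\in\Ss$. Independence of the bits gives $q=d(v)\le\pD^1(v)\pD^2(v)=q^2$. Since $q<1$, we get $q=0$, which Theorem~\ref{thm:main}(i) excludes when $\cs<L$.
\end{proof}

Part (c) contradicts the existence claim in \cite[Section~4]{M18}. Nash's existence theorem, invoked there, allows arbitrary mixtures of pure strategies, and these need not have independent bits.

\section{Examples: Necessity of the Corrections}\label{sec:examples}

Let $V=\{s_1,s_2,s_3\}$, $\lambda=\{s_1,s_2\}$ and $\D=\{s_3\}$, with edges $(s_1,s_2)$, $(s_1,s_3)$ and $(s_2,s_3)$. Let $\C=\W$ take the values $-1,-1,-3$ at $s_1,s_2,s_3$. The inclusion-minimal cuts are $\{s_1,s_2\}$ and $\{s_3\}$. In the network of \cite{M18} they have capacities $4$ and $6$, so its only min-cut is $\{s_1,s_2\}$.

\subsection{Case 1: The Cost Condition}

Take $\alpha^D=1$, $\beta^D=-1$ and any $\gamma_r\le0$. Let the defender play $k_\emptyset$ and let the adversary follow $s_0,s_1,s_2,s_3$. The adversary earns $\beta^A$. Since $L=2\le c(v)$ for all $v$, the bound \eqref{eq:union} shows that the defender cannot gain either. This is an equilibrium in both models, and its attack path contains both nodes of $\{s_1,s_2\}$. So the printed statement of \cite[Theorem~6.2]{M18} is false. Taking all $\gamma_r=0$ shows that the hypothesis $\cs\le L$ cannot be removed from Theorem~\ref{thm:main}(ii).

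\subsection{Case 2: The Rule Costs}

Take $\alpha^D=5$, $\beta^D=-5$ and $\gamma_1=\gamma_2=\gamma_3=-1$. The arming costs are $5,5,9$, so the only min-cut for $c$ is $\{s_3\}$, and $\cs=9<10=L$. The joint-bit model has an equilibrium by Proposition~\ref{prop:exist}(b). By Theorem~\ref{thm:main}, every equilibrium tags $s_3$ with positive probability and never tags $s_1$ or $s_2$. Leaving the rule costs out of the capacities therefore selects the wrong cut.

\section{Conclusions}\label{sec:conclusion}

We proved the min-cut theorem of \cite{M18} for all equilibria of the single-stage game, with rule costs included in the capacities and with the condition $\cs\le L$ for the claim about attack paths. Neither correction can be omitted. Once every subset of the defended nodes is seen to be a best response, the count \eqref{eq:count} gives the minimality of the cut and the single crossing, and the equal probabilities follow. An equilibrium with a nonzero defense exists exactly when $\cs\le L$ in the joint-bit model, and never in the independent-bit model. Multi-stage attacks are not treated here.

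\begin{thebibliography}{10}

\bibitem{NS}
J.~Newsome and D.~Song, ``Dynamic taint analysis for automatic detection, analysis, and signature generation of exploits on commodity software,'' in \emph{Proc. Network and Distributed System Security Symposium}, 2005.

\bibitem{M18}
S.~Moothedath, D.~Sahabandu, J.~Allen, A.~Clark, L.~Bushnell, W.~Lee, and R.~Poovendran, ``A game theoretic approach for dynamic information flow tracking to detect multi-stage advanced persistent threats,'' arXiv:1811.05622, 2018.

\bibitem{M24}
S.~Moothedath, D.~Sahabandu, J.~Allen, A.~Clark, L.~Bushnell, W.~Lee, and R.~Poovendran, ``Dynamic information flow tracking for detection of advanced persistent threats: A stochastic game approach,'' \emph{IEEE Transactions on Automatic Control}, pp.~6684--6699, 2024; arXiv:2006.12327.

\bibitem{WW}
A.~Washburn and K.~Wood, ``Two-person zero-sum games for network interdiction,'' \emph{Operations Research}, vol.~43, no.~2, pp.~243--251, 1995.

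\bibitem{DA}
M.~Dahan and S.~Amin, ``Network flow routing under strategic link disruptions,'' arXiv:1512.09335.

\bibitem{DAJ}
M.~Dahan, S.~Amin, and P.~Jaillet, ``Probability distributions on partially ordered sets and network interdiction games,'' arXiv:1811.08516.

\bibitem{Mat}
J.~Matuschke, ``Decomposition of probability marginals for security games in max-flow/min-cut systems,'' arXiv:2211.04922.

\bibitem{Lin}
X.~Lin, Z.~Zhang, Z.~Zhang, K.~S. Chan, and G.~Xue, ``Resource-aware intrusion detection in infrastructure networks: A game-theoretic approach,'' arXiv:2608.06655, 2026.

\bibitem{Nash}
J.~Nash, ``Non-cooperative games,'' \emph{Annals of Mathematics}, vol.~54, no.~2, pp.~286--295, 1951.

\bibitem{FF}
L.~R. Ford and D.~R. Fulkerson, \emph{Flows in Networks}. Princeton University Press, 1962.

\end{thebibliography}
\end{document}
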